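# The Cost of Simulating Conditional Samples with Private Proofs of Proximity

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonne, Gentle, Polgar, and Singh (2026) ask whether interaction with an untrusted prover can simulate conditional sampling access to a distribution over $k$ elements. We show that it can, when all probabilities are $\Omega(1/k)$ and soundness is required up to a small change in total variation distance. Every adaptive $q$-query conditional tester then yields a two-message public-coin proof, differentially private for both parties, with $\tilde O(k^{2/3})\operatorname{poly}(q)$ ordinary samples and communication. Tolerant testers need no assumption on the probabilities.

Under the non-uniform Exponential Time Hypothesis, the exponent $2/3$ is optimal for general (non-tolerant) testers. This holds even for $q=O(1)$, and even with secret coins, any number of rounds, and no privacy. Unconditionally, we prove a lower bound of $\tilde\Omega(k^{11/18})$ for $q=\tilde O(\log k)$. Conditional samples are therefore polynomially more expensive to simulate than tagged samples.

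## 1 Introduction

In a proof of proximity for a distribution property [CG18], a verifier, Arthur, holds a few samples from an unknown distribution $\mathbf p$ over $[k]$. An untrusted prover, Merlin, tries to convince him that $\mathbf p$ has the property. One way to design such proofs is to have Merlin stand in for a stronger oracle. For instance, $\tilde O(\sqrt k)$ samples and bits let Arthur obtain samples *tagged* with their approximate probabilities [HR23]. Canonne, Gentle, Polgar, and Singh [CGPS26] give differentially private protocols for tagged samples, and ask in their Section 1.6 whether *conditional sampling* [CRS15; CFGM16] can be simulated as well.

As an example, consider a clinic whose analysis calls for random patients from a sequence of narrow subpopulations, each chosen in light of earlier answers. Its own records may contain nobody from these groups. A national registry could supply the answers, but could also choose them to steer the analysis. The clinic needs to check the registry's answers, and both need to protect their records.

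### 1.1 The setting

A conditional tester $\mathcal T$ adaptively chooses sets $S\subseteq[k]$ and receives samples from $\mathbf p(\cdot\mid S)$. We say that $\mathbf p$ has *floor* $\mu$ if all its probabilities are at least $\mu$. A floor of order $1/k$ is Assumption 1 of [CGPS26].

A protocol *simulates* $\mathcal T$ if Arthur, using ordinary samples only, accepts the distributions with floor $\mu$ that $\mathcal T$ accepts, and rejects $\mathbf p$ whenever $\mathcal T$ rejects everything within distance $\alpha$ of $\mathbf p$. Some slack of this kind is needed: a few conditional queries can detect the movement of mass $\mu$, which Arthur cannot notice with $o(1/\mu)$ samples. Soundness is statistical throughout.

### 1.2 Our main results and contributions

In this section $\alpha$ is a small constant. Our first result is a general simulation.

**Theorem 1.1** (Informal; see Theorem 3.1). *For every $1\le m\le k$, every $q$-query conditional tester can be simulated at floor $\mu$ by a two-message public-coin protocol that is $\varepsilon$-private for both parties. Up to $\operatorname{poly}(q,\log(1/\mu))$ factors, the communication is $m$, Arthur takes $1/(\varepsilon\mu\sqrt m)$ samples, and the honest Merlin takes $1/(\varepsilon\mu)$ samples.*

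For $\mu\asymp1/k$ and constant $q,\varepsilon$, Arthur's sample size $n$ thus satisfies $n^2m\approx k^2$, which balances at $k^{2/3}$. Our second result matches this trade-off.

**Theorem 1.2** (Informal; see Theorem 4.3). *Assume the non-uniform Exponential Time Hypothesis (ETH). For $k^{-2}\le\mu\le1/(4k)$ and $\operatorname{polylog}k\le m\le k$, some property with floor $\mu$ is testable with $O(1)$ conditional queries, yet every interactive proof for it with $n\le1/(\mu\sqrt m)$ samples and $c$ bits has $n+c=\tilde\Omega(m)$. If Arthur is a polynomial-size circuit, then $c=\tilde\Omega(m)$.*

Under this hypothesis, and for $\mu$ in this range, the worst-case cost $n+c$ of verifying a constant-query testable property with floor $\mu$ is therefore
$$\tilde\Theta\big(\min\{k,\ \mu^{-2/3}\}\big).$$
The upper bound of $k$ is the learning baseline of [CG18]. In particular, without a floor no general simulation improves on that baseline by a polynomial factor.

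Our third result has a smaller exponent but needs no hypothesis.

**Theorem 1.3** (Informal; see Theorem 4.4). *Some property with floor $1/(4k)$ is testable with $\tilde O(\log k)$ conditional queries, yet every interactive proof for it has $n+c=\tilde\Omega(k^{11/18})$.*

Both lower bounds allow secret coins and any number of rounds, and neither assumes privacy. Their testers condition only on pairs and on the whole domain.

### 1.3 Comparison with [CGPS26]

Building on Herman [Her24], that work obtains the trade-off $n^2m\approx k^2$ for tagging uniformly random elements. Theorem 1.1 attains the same trade-off for adaptive conditioning on arbitrary sets, although with a worse dependence on $\varepsilon$.

The authors also observe that the known protocols have $nm\gtrsim k^{3/2}$, and ask whether this is necessary. For simulating conditional samples with a polynomial-size Arthur, Theorems 1.1 and 1.2 identify the right curve under ETH: it is $n^2m\approx k^2$. We claim no such lower bound for tagging itself.

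Finally, [CGPS26] report a gap in the argument of [Her24] for verifying the distance to a known distribution, and repair it when no probability exceeds $1/n$. Corollary 3.6 gives a protocol without that restriction.

### 1.4 Technical overview

**The simulation.** A conditional sample is the winner of a race between exponential clocks with rates $\mathbf p(x)$. Arthur publishes the clocks for many runs of $\mathcal T$, and Merlin declares the probabilities of the elements that nearly win. By omitting an element, Merlin implicitly claims an upper bound on its probability. A single weighted $\ell_2$ test checks all the explicit and implicit claims, up to $m$ exceptions. A union bound shows that $m$ exceptions cannot sway $\tilde O(m)$ runs.

**The tight lower bound.** We encode a formula in almost all of the mass, and a locally checkable proof of its satisfiability in about $m$ elements of probability $\Theta(\mu)$. A conditional tester reads both. When $n\ll1/(\mu\sqrt m)$, Arthur cannot tell this proof from a much shorter random excerpt. Enumerating excerpts then decides satisfiability too quickly.

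**The unconditional lower bound.** We replace the formula by a string with bounded independence, generated locally from a short seed. Arthur cannot notice noise of rate about $\sqrt k/n$ in this string if the encoding is made slightly more biased to compensate. The honest strategy defines a strategy for a uniformly random string, except that its probabilities may be negative. We show that the noise removes almost all of the negativity.

### 1.5 Further prior work

Du, Dwork, Tankala, and Zhang [DDTZ26] introduced Arthur-private proofs. Biswas, Bun, Canonne, and Sivakumar [BBCS25] give Arthur a trusted conditional oracle, whereas our aim is to remove it. The closest analogue of our simulation is due to Goldberg and Rothblum [GR22], who turn certain query-based testers and proofs for strings into sample-based proofs. Herman and Rothblum [HR24] give sublinear proofs for properties that can be approximately decided in small depth.

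Several of our tools are borrowed. Exponential races are standard in coordinated sampling [Coh97], and our statistic is a reweighting of the one in [ADK15]. Placing a PCP of proximity in a negligible part of the input is an idea of Fischer and Fortnow [FF06]. Deciding a language by evaluating a short interaction goes back to [GH98], and Kalai and Rothblum [KR15] prove conditional lower bounds for proofs of proximity for strings. Section 4.4 uses pseudo-densities as in [LRS15]. Lemma 4.6 is a dual form of a heat-smoothing estimate of Eskenazis and Ivanisvili [EI20], which builds on [Wei79]; we include its short proof.

### 1.6 Discussion and future directions

- Without ETH, the exponent at floor $\Theta(1/k)$ lies between $11/18$ and $2/3$. We have not closed this gap.
- Our lower bounds use non-tolerant testers. Can secret coins simulate every *tolerant* conditional tester at cost $\tilde O(\sqrt k)\operatorname{poly}(q)$?

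### 1.7 AI methodology

This paper, including its proofs, was produced by an AI system. It has not been refereed or machine-checked.

## 2 Preliminaries

Logarithms are in base 2. Let $\Delta_\mu$ be the set of distributions over $[k]$ with floor $\mu$. Distances between distributions are in total variation.

An algorithm is *$\varepsilon$-differentially private* [DMNS06] if replacing one sample changes the probability of any output event by a factor of at most $e^\varepsilon$. A protocol is *Arthur-private* if Arthur's messages and verdict are private with respect to his samples, against every Merlin. *Merlin-privacy* is the corresponding requirement on the honest Merlin's messages.

### 2.1 Defining the model

Let $\operatorname{acc}_{\mathcal T}(\mathbf p)$ be the acceptance probability of a conditional tester $\mathcal T$. A query to a nonempty set of mass zero returns a uniform element of that set.

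**Definition 2.1.** A protocol *$(\alpha,\mu)$-simulates* $\mathcal T$ if the following hold.

- (Completeness) If $\mathbf p\in\Delta_\mu$ and $\operatorname{acc}_{\mathcal T}(\mathbf p)\ge2/3$, the honest Merlin makes Arthur accept with probability at least $2/3$.
- (Soundness) If $\operatorname{acc}_{\mathcal T}(\mathbf p')\le1/3$ for all $\mathbf p'$ within distance $\alpha$ of $\mathbf p$, every Merlin makes Arthur accept with probability at most $1/3$.

A tester or proof for a property $\mathcal P$ *at distance $\alpha$* must accept members of $\mathcal P$ and reject distributions at distance more than $\alpha$ from $\mathcal P$, with the same error bounds. If $\mathcal T$ tests $\mathcal P\subseteq\Delta_\mu$ at distance $\alpha$, a simulation is a proof for $\mathcal P$ at distance $2\alpha$. Lower bounds for proofs therefore apply to simulations.

### 2.2 Useful notions and notation

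A transcript has at most $c$ bits, and each prefix $\tau$ determines who speaks next. Let $r_\tau(\mathbf p)$ be the probability that Arthur sends the bits prescribed by $\tau$ when Merlin does so too. At a leaf of the transcript tree, let $a_\tau(\mathbf p)$ be the probability that he does this and accepts. Define
$$V_\tau=\begin{cases}a_\tau&\text{at a leaf},\\ V_{\tau0}+V_{\tau1}&\text{if Arthur speaks},\\ \max\{V_{\tau0},V_{\tau1}\}&\text{if Merlin speaks}.\end{cases}\tag{1}$$
By induction, $0\le V_\tau\le r_\tau$, and $\operatorname{val}(\mathbf p):=V_\emptyset(\mathbf p)$ is the largest acceptance probability that Merlin can achieve.

## 3 Simulating conditional samples

**Theorem 3.1.** *Let $\alpha,\varepsilon\in(0,1]$, $\mu\in(0,1/k]$, $m\in[k]$, $q\ge1$, and $L=\lceil\log(2q/(\alpha\mu))\rceil$. Every $q$-query conditional tester is $(\alpha,\mu)$-simulated by a (non-uniform) two-message public-coin protocol that is $\varepsilon$-Arthur-private and $\varepsilon$-Merlin-private. Its communication, Arthur's sample complexity, and the honest Merlin's sample complexity are, respectively,*
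$$O\!\left(\frac{mq^4L^3}{\alpha^2}\right),\qquad O\!\left(\frac{q^4L}{\alpha^3\varepsilon\mu\sqrt m}\right),\qquad O\!\left(\frac{q^6L^3}{\alpha^4\varepsilon\mu}\right).$$

We first ignore privacy and the length of Arthur's random message. Section 3.3 handles both.

### 3.1 Setting the stage

Let $w$ be a nonnegative weight vector with $w(S)>0$. In a *race* on $S$, element $x$ finishes at time $t_x=E_x/w_x$, where the $E_x$ are independent exponential variables of mean one. Let $t=\min_{x\in S}t_x$. The winner is $x$ with probability $w_x/w(S)$, and $\mathbb E t=1/w(S)$.

**Lemma 3.2.** *For $\beta>0$, the expected number of non-winners with $t_y\le(1+\beta)t$ is at most $\beta$. For $\gamma\in(0,1)$,*
$$\mathbb E\sum_{y\in S}(t/t_y)^2\,\mathbb 1\{t_y>t/\gamma\}\le\gamma.$$

*Proof.* Given the winner and $t$, each other $t_y$ has density at most $w_y$ on $(t,\infty)$, by memorylessness. The two conditional expectations are thus at most $w(S)\beta t$ and $w(S)\int_{t/\gamma}^\infty(t/s)^2\,ds=w(S)\gamma t$. Now average over $t$. ∎

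A *tape* $\omega$ consists of the coins of $\mathcal T$ and a fresh vector $(E_x)_{x\in[k]}$ for each query. The run $\mathcal T(w;\omega)$ answers each query with the winner of its race. It *stalls* if it queries a set of weight zero.

Arthur uses his samples only for the following test.

**Lemma 3.3.** *Let $d\ge m\ge1$, and let $v\ge0$ have at most $d$ nonzero entries. Let the weights $a_x\ge0$ satisfy $a_x\le A^2$ and $a_xv_x\le A$. Put*
$$\Phi=\sum_xa_x(\mathbf p(x)-v_x)^2.$$
*Then $O(1+A\sqrt d/m)$ samples distinguish $\Phi\le m/4$ from $\Phi\ge m$ with error at most $0.01$.*

*Proof.* Draw $\operatorname{Poi}(n)$ samples, with counts $N_x$, and let
$$Z=n^{-2}\sum_xa_x\big((N_x-nv_x)^2-N_x\big).$$
The Poisson moment formulas give $\mathbb EZ=\Phi$ and
$$\operatorname{Var}Z=\frac2{n^2}\sum_x(a_x\mathbf p(x))^2+\frac4n\sum_xa_x\mathbf p(x)e_x^2,\qquad e_x:=\sqrt{a_x}\,|\mathbf p(x)-v_x|.$$
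We have $a_x\mathbf p(x)\le A(\mathbb 1\{v_x>0\}+e_x)$ and $\sum_xe_x^2=\Phi$. Hence
$$\operatorname{Var}Z\le\frac{4A^2(d+\Phi)}{n^2}+\frac{4A(\Phi+\Phi^{3/2})}n\le\max\{\Phi,m\}^2\left(\frac{8A^2d}{n^2m^2}+\frac{8A}{n\sqrt m}\right).$$
Accept if $Z\le m/2$. An error requires $|Z-\Phi|\ge\max\{\Phi,m\}/4$. For $n=C(1+A\sqrt d/m)$ with $C$ large, Chebyshev's inequality bounds its probability by $0.005$. Aborting when more than $2n$ samples are needed adds at most $0.005$. ∎

For a large integer constant $C_1$, set
$$\eta=\frac{\alpha}{50q},\qquad R=C_1Lm,\qquad\gamma=\frac{\eta^2m}{10^4qR},\qquad d=\frac{300qR}{\gamma}.$$
Let $\mathcal G$ be the set of multiples of $\gamma\mu/4$ in $[0,2]$. Since $\log(k|\mathcal G|)=O(L+\log C_1)$, we can choose $C_1$ so that
$$(k|\mathcal G|+1)^m e^{-R/50}\le0.01.\tag{2}$$
The honest Merlin holds a positive vector $h\in\mathcal G^k$. We call it *accurate* if $|\mathbf p(x)-h_x|\le\gamma h_x$ for all $x$.

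### 3.2 The algorithm, and its analysis

**Algorithm 1** (Public-coin simulation of $\mathcal T$)

1. Arthur: Send independent tapes $\omega_1,\dots,\omega_R$.
2. Merlin: Compute all runs $\mathcal T(h;\omega_i)$. Let $D$ contain every $x$ with $h_x\ge\gamma/m$, and every $x$ that finishes some race by time $t/\gamma$, where $t$ is that race's winning time. Send $v=h\cdot\mathbb 1_D$ by listing its nonzero entries.
3. Arthur: Let $D$ be the support of the received $v\in\mathcal G^k$. Reject unless $|D|\le d$, $\|v\|_1\le2$, and $v_x\ge\mu/2$ on $D$.
4. Arthur: Compute all runs $\mathcal T(v;\omega_i)$. Reject if one stalls or fewer than $R/2$ accept.
5. Arthur: For $y\notin D$, let $u_y$ be the minimum of $E_y/t$ over the races of Step 4 whose set contains $y$, or $\infty$ if there are none. Reject if some $u_y<\mu/2$.
6. Arthur: Return the verdict of Lemma 3.3, with weights
$$a_x=\frac1{\eta^2}\left(\frac1{v_x^2}+\frac m{v_x}\right)\quad(x\in D),\qquad a_y=\frac1{u_y^2}+\frac{m^2}{\eta^2}\quad(y\notin D).$$

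The number $u_y$ is the least weight at which $y$ would have tied for a win. Since $m\le1/\mu$, Steps 3 and 5 allow us to take $A=3/(\eta^2\mu)$. As $d=O(mq^4L^2/\alpha^2)$, Arthur uses $n_0=O(q^4L/(\alpha^3\mu\sqrt m))$ samples. Merlin gives up if $|D|>d$, so he sends $O(dL)$ bits.

**Completeness.**

**Lemma 3.4.** *If $\mathbf p\in\Delta_\mu$, $\operatorname{acc}_{\mathcal T}(\mathbf p)\ge2/3$, and $h$ is accurate, then Arthur accepts with probability at least $0.96$.*

*Proof.* Accuracy gives $\|h\|_1\le2$ and $h_x\ge\mathbf p(x)/2\ge\mu/2$. All winners belong to $D$, so the runs on $v$ and on $h$ coincide, and $u_y\ge h_y$ for $y\notin D$.

The conditional distributions of $h$ and $\mathbf p$ on any set are within distance $2\gamma$. Each run thus accepts with probability at least $2/3-2q\gamma\ge0.6$. By Hoeffding's inequality, Step 4 rejects with probability at most $e^{-R/50}\le0.01$.

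By Lemma 3.2, $\mathbb E|D|\le2m/\gamma+qR/\gamma\le d/100$. So $|D|\le d$ with probability at least $0.99$. In that case,
$$\sum_{x\in D}a_x(\mathbf p(x)-v_x)^2\le\frac{\gamma^2}{\eta^2}(d+2m)\le0.04m.$$
Outside $D$ we have $\mathbf p(y)\le2\gamma/m$, so
$$\frac{m^2}{\eta^2}\sum_{y\notin D}\mathbf p(y)^2\le\frac{2\gamma m}{\eta^2}\le0.01m.$$
Finally, for $y\notin D$, the ratio $h_y/u_y$ is the largest value of $t/t_y$ in a race containing $y$, and $t_y>t/\gamma$ in every such race. Lemma 3.2 gives
$$\mathbb E\sum_{y\notin D}\mathbf p(y)^2/u_y^2\le4\gamma qR\le4m/10^4.$$
This sum is thus at most $m/8$ with probability at least $0.99$. On these events $\Phi\le m/4$, and Step 6 accepts with probability at least $0.99$. ∎

**Soundness.**

**Lemma 3.5.** *If $\operatorname{acc}_{\mathcal T}(\mathbf p')\le1/3$ for all $\mathbf p'$ within distance $\alpha$ of $\mathbf p$, then Arthur accepts with probability at most $0.02$ against every Merlin.*

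*Proof.* Let $\mathcal W$ consist of the vectors $w$ with $\|w-\mathbf p\|_1\le3\eta$ that are obtained by replacing at most $m$ entries of $\mathbf p$ with values in $\mathcal G$. This family does not depend on the tapes, and $|\mathcal W|\le(k|\mathcal G|+1)^m$. Each member, once normalized, is within distance $3\eta\le\alpha$ of $\mathbf p$.

Call a race *close* if a non-winner finishes by time $(1+3\eta)t$. Call a tape *favorable for $w$* if its run on $w$ accepts or contains a close race. By Lemma 3.2, this has probability at most $1/3+3\eta q\le0.4$ for each $w\in\mathcal W$. By Hoeffding's inequality and (2), with probability at least $0.99$ no $w\in\mathcal W$ has $R/2$ favorable tapes.

Fix such tapes. By Lemma 3.3, it suffices to show that every $v$ passing Steps 3–5 has $\Phi\ge m$. Suppose that $\Phi<m$, and let
$$B=\{x:a_x(\mathbf p(x)-v_x)^2>1\}.$$
Then $|B|\le m$. Let $w$ equal $v$ on $B$ and $\mathbf p$ elsewhere. The choice of weights gives
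$$\sum_{x\in D}\frac{(\mathbf p(x)-v_x)^2}{v_x}\le\eta^2,\qquad\sum_{y\notin D}\mathbf p(y)^2\le\frac{\eta^2}m.$$
By Cauchy–Schwarz,
$$\|w-\mathbf p\|_1\le\sum_{x\in D}|\mathbf p(x)-v_x|+\sum_{y\in B\setminus D}\mathbf p(y)\le\sqrt2\,\eta+\eta,$$
so $w\in\mathcal W$. By the definition of $B$, we also have $|w_x-v_x|\le\eta v_x$ on $D$, and $w_y\le u_y$ outside $D$.

Consider a race of Step 4, won by $x$ at time $t$. Under $w$, element $x$ finishes by time $t/(1-\eta)$, and nobody finishes before time $t/(1+\eta)$. So either $x$ also wins under $w$, or the race is close under $w$. By induction on the queries, every tape that accepts on $v$ is favorable for $w$. There are at least $R/2$ such tapes, a contradiction. ∎

### 3.3 Short randomness and privacy

*Proof of Theorem 3.1.* **Arthur's message.** Let $\bar\omega$ be the tuple of tapes. Given $\bar\omega$, consider the acceptance probability on $\mathbf p$ under the best response, and under the honest response computed from $h$. Both are $n_0$-Lipschitz in $\mathbf p$. Let $\mathbf p$ range over a $1/(1000n_0)$-net of the simplex, and $h$ over all positive vectors in $\mathcal G^k$. This gives $2^{O(kL)}$ functions of $\bar\omega$ with values in $[0,1]$.

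As in Newman's argument [New91], Hoeffding's inequality yields a fixed list of $O(kL)$ tuples on which all these functions have their true averages up to $0.005$. Arthur sends a random index into this list. The guarantees of Lemmas 3.4 and 3.5 become $0.95$ and $0.03$.

**Merlin-privacy.** Merlin takes $M=O(L/(\gamma^2\varepsilon\mu))$ samples and adds Laplace noise of scale $2/(\varepsilon M)$ to each empirical frequency. He rounds each result to the nearest positive point of $\mathcal G$ to obtain $h$. This is $\varepsilon$-private, and his message is a postprocessing of $h$.

For $\mathbf p\in\Delta_\mu$, Chernoff and Laplace tail bounds show that, with probability at least $0.99$, the sampling error and the noise are each at most $\gamma\mathbf p(x)/8$ for all $x$. The rounding error obeys the same bound, so $h$ is accurate.

**Arthur-privacy.** We use the generic reduction of [ADR18]. Arthur draws $\lceil5/\varepsilon\rceil$ batches of $n_0$ samples, uses one batch chosen at random, and flips his verdict with probability $1/5$. Replacing one sample changes the probability of either verdict by at most $\varepsilon/5$, and each verdict has probability at least $1/5$. His message is independent of his samples, so the protocol is $\varepsilon$-Arthur-private.

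The final completeness is at least $0.94\cdot0.8>2/3$, and the soundness error is at most $0.23$. ∎

**Corollary 3.6** (No floor for tolerant testers). *Suppose a $q$-query conditional tester accepts all distributions within $\alpha$ of $\mathcal P_{\rm yes}$ and rejects all those within $2\alpha$ of $\mathcal P_{\rm no}$. Then $(\mathcal P_{\rm yes},\mathcal P_{\rm no})$ has a proof with the guarantees of Theorem 3.1 for $\mu=\alpha/k$.*

*Proof.* Both parties replace each sample by a uniform element with probability $\alpha$. This preserves privacy, moves $\mathbf p$ by at most $\alpha$, and creates a floor of $\alpha/k$. ∎

Polylogarithmically many conditional queries suffice to estimate, to constant accuracy, the distance to a known distribution [Nar21], the distance to any label-invariant property [CFGM16; AFL25], and the distance between two unknown distributions [AFL25]. For constant $\varepsilon$, each of these can thus be verified with public coins and privacy for both parties at cost $\tilde O(k^{2/3})$. For the last, use the even mixture of the two distributions on disjoint copies of the domain.

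## 4 Lower bounds

Throughout this section, $k$ is sufficiently large and $\mu\le1/(4k)$. The auxiliary notation of Section 3 is no longer in force.

### 4.1 Setting the stage

Let $\ell=o(k)$, and let $K$ satisfy $2K+2\ell\le k\le2K+4\ell$. Split the domain into a *bulk* $[K]\times\{\pm1\}$ and a *margin*, which contains a designated copy of $[\ell]\times\{\pm1\}$. Put
$$\lambda=2\ell\mu,\qquad\kappa=(k-2K)\mu+\lambda=o(1).$$
For $y\in[-1,1]^K$ and a distribution $\nu$ on the designated points, define $\mathbf p[y,\nu]$ as follows. A bulk point $(i,s)$ has mass $(1-\kappa)(1+sy_i)/(2K)$, and a margin point $x$ has mass $\mu+\lambda\nu(x)$. This distribution lies in $\Delta_\mu$ when $\|y\|_\infty\le2/3$. Moreover,
$$\mathrm{d_{TV}}(\mathbf p[y,\nu],\mathbf p[y',\nu'])\ge(1-\kappa)\frac{\|y-y'\|_1}{2K}.\tag{3}$$

For $\pi\in\{\pm1\}^\ell$, let $\nu_\pi$ be uniform on the points $(j,\pi_j)$. A set $\mathcal Y\subseteq\{\pm1\}^K\times\{\pm1\}^\ell$ defines the property
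$$\mathcal P_{\mathcal Y}=\{\mathbf p[w/2,\nu_\pi]:(w,\pi)\in\mathcal Y\}.$$
Each bit of $w$ and $\pi$ is thus stored in a pair of points with mass ratio $3:1$.

A *checker* for $\mathcal Y$ queries bits of $(w,\pi)$ and always accepts members of $\mathcal Y$. For each fixed $\delta>0$, it rejects with probability $\Omega_\delta(1)$ whenever $w$ has relative Hamming distance more than $\delta$ from the first component of every member of $\mathcal Y$.

**Lemma 4.1.** *If $\mathcal Y$ has a $b$-query checker, then $\mathcal P_{\mathcal Y}$ is testable at any fixed distance $\alpha$ with $O_\alpha(b\log(2b))$ ordinary samples and conditional queries on pairs.*

*Proof.* Let $\delta=\alpha/4$. Given an arbitrary $\mathbf p$, let $(\tilde w,\tilde\pi)$ record the heavier point of each pair, breaking ties arbitrarily.

To *read* a bit, estimate the conditional probability of one point of its pair to within $1/16$. Reject if the estimate lies in $(3/8,5/8)$, and otherwise round it. When the estimate is accurate, this either rejects or returns the correct bit, and it never rejects a member of $\mathcal P_{\mathcal Y}$. We make $O_\alpha(b)$ reads, so $O_\alpha(\log(2b))$ queries per read make all of them accurate with probability $0.99$.

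Let $g(i,s)=(1+s\tilde w_i/2)/(2K)$, and let $\bar{\mathbf p}$ be $\mathbf p$ conditioned on the bulk. Perform three tests, with enough queries that all further estimates are accurate with probability $0.99$.

1. Estimate the mass of the margin to within $\delta/4$. Reject if the estimate exceeds $\delta/2$.
2. Repeat $O(\delta^{-2})$ times: draw $x\sim\mathbf p$ and a uniform bulk point $x'$. If $x$ is in the bulk and $x\ne x'$, read the bits of their pairs, and estimate $\mathbf p(x\mid\{x,x'\})$ to within $\delta/30$. Reject if the estimate differs from $g(x\mid\{x,x'\})$ by more than $\delta/30$.
3. Run the checker $O_\delta(1)$ times on $(\tilde w,\tilde\pi)$.

Members of $\mathcal P_{\mathcal Y}$ pass when all estimates are accurate. Test 1 rejects if the margin has mass more than $\delta$.

Suppose instead that $\mathrm{d_{TV}}(\bar{\mathbf p},g)>\delta$. Then $\{x:\bar{\mathbf p}(x)>(1+\delta/2)g(x)\}$ has $\bar{\mathbf p}$-mass at least $\delta/2$. Also, $\{x':\bar{\mathbf p}(x')<g(x')\}$ has $g$-mass at least $\delta$, and hence uniform measure at least $2\delta/3$. For such $x,x'$, the ratio $\mathbf p(x)/\mathbf p(x')$ exceeds $g(x)/g(x')\in\{1/3,1,3\}$ by a factor of at least $1+\delta/2$. The conditional probabilities then differ by at least $\delta/12$, so Test 2 rejects with probability at least $0.9$.

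Test 3 rejects with probability at least $0.9$ unless $\tilde w$ is $\delta$-close to the first component of a member of $\mathcal Y$. If none of these three defects is present, $\mathbf p$ is within $\delta+\delta+\delta/2+\kappa\le\alpha$ of $\mathcal P_{\mathcal Y}$. ∎

For $J=(j_1,\dots,j_t)\in[\ell]^t$, let $\nu_\pi^J$ be the empirical distribution of the points $(j_s,\pi_{j_s})$. We call it an *excerpt* of length $t$.

**Lemma 4.2.** *Consider a protocol with at most $n\ge1$ samples, and let $t=\lceil8n^2\lambda^2\rceil$. For all $y$ and $\pi$, and uniform $J\in[\ell]^t$,*
$$\mathbb E_J\operatorname{val}(\mathbf p[y,\nu_\pi^J])\ge\operatorname{val}(\mathbf p[y,\nu_\pi])-1/16.$$

*Proof.* A sample from $\mathbf p[y,\nu_\pi^J]$ consults a uniform position of $J$ with probability $\lambda$, and is otherwise independent of $J$. Two samples consult the same position with probability at most $\binom n2\lambda^2/t\le1/16$. So the samples can be coupled with independent samples from $\mathbf p[y,\nu_\pi]$ to agree with probability at least $15/16$. Let Merlin play his optimal strategy for $\mathbf p[y,\nu_\pi]$, which does not depend on $J$. ∎

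### 4.2 The tight bound under ETH

We use the following form of non-uniform ETH. *There are $C_0,\delta_0>0$ such that, for all large $N$, no circuit of size $2^{\delta_0N}$ decides satisfiability of 3-CNF formulas with $N$ variables and at most $C_0N$ clauses.* The restriction to linearly many clauses is standard [IPZ01].

**Theorem 4.3.** *Assume non-uniform ETH. There are constants $\alpha_0,C>0$ such that, for $k^{-2}\le\mu\le1/(4k)$ and $\log^Ck\le m\le k$, some $\mathcal P\subseteq\Delta_\mu$ satisfies the following.*

1. *It is testable at any fixed distance $\alpha$ with $O_\alpha(1)$ samples and pair queries.*
2. *Every proof for it at distance $\alpha_0$ with $n\le1/(\mu\sqrt m)$ samples and $c$ bits has*
$$c+\min\{n,\log S\}\ge m/\log^Ck,$$
*where $S$ is the size of a randomized circuit computing Arthur's messages and verdict ($S=\infty$ if there is none). This holds even under the promise $\mathbf p\in\Delta_\mu$.*

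*Proof.* We use two published results.

- There are binary codes of constant rate and constant relative distance $\delta_1$ with linear-size encoding circuits [Spi96].
- Every circuit of size $s$ has a PCP of proximity of length $s\operatorname{polylog}s$, whose verifier makes $O(1)$ queries to the input and the proof [BS08; Din07]. A satisfying input has a proof that is always accepted. An input at relative distance $\delta$ from the satisfying inputs is rejected with probability $\Omega(\delta)$, whatever the proof.

**The property.** Describe a formula $\varphi$ by $\Theta(N\log N)$ bits, and let $\operatorname{Enc}(\varphi)\in\{\pm1\}^{\ell_0}$ be its encoding. Using sorting networks, a circuit of size $N\operatorname{polylog}N$ checks, on input $(z,\varphi,x)$, that $z=\operatorname{Enc}(\varphi)$ and that $x$ satisfies $\varphi$. Let $\pi$ consist of $\varphi$, $x$, and the PCP of proximity for this circuit. Pad it to a length $\ell$ with $\ell_0\le\ell\le N\log^aN$, where $a$ is an absolute constant.

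Set $C=2a+4$ and $N=\lfloor m/\log^{2a+2}k\rfloor$, so that $\ell=o(k)$. Let $K$ be the largest multiple of $\ell_0$ with $2K+2\ell\le k$. Let $w_\varphi$ be $\operatorname{Enc}(\varphi)$ repeated $K/\ell_0$ times. Let $\mathcal Y$ consist of the pairs $(w_\varphi,\pi)$, where $\varphi$ is satisfiable and $\pi$ is a correct proof as above.

The checker compares a random bit of $w$ with its copy in the first block, and runs the PCP verifier with the first block as $z$. As $z$ makes up at least a third of the circuit's input, this is an $O(1)$-query checker. Lemma 4.1 gives item 1 for $\mathcal P=\mathcal P_{\mathcal Y}$.

**From a proof to a circuit.** Put $\alpha_0=\delta_1/4$ and consider a protocol as in item 2. The excerpt length in Lemma 4.2 satisfies
$$t\le1+32\ell^2/m\le1+32N/\log^2k.$$
If $\varphi$ is satisfiable, some empirical distribution $\nu$ of $t$ designated points has
$$\operatorname{val}(\mathbf p[w_\varphi/2,\nu])\ge2/3-1/16>0.6.$$
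If $\varphi$ is unsatisfiable, (3) shows that every $\mathbf p[w_\varphi/2,\nu]$ is more than $\alpha_0$ from $\mathcal P$, so its value is at most $1/3$. To decide satisfiability, it thus suffices to estimate at most $k^t$ values to within $0.05$.

By (1), it is enough to estimate each $a_\tau$ to within $2^{-c}/20$. There are two ways to do so.

- Write $a_\tau(\mathbf p)=\sum_{X\in[k]^n}\mathbf p^{\otimes n}(X)A(X,\tau)$. The numbers $A(X,\tau)\in[0,1]$ depend only on Arthur, and can be hardwired to $c+O(1)$ bits of precision.
- Simulate Arthur $2^{O(c)}\operatorname{poly}(k)$ times on samples generated by the circuit. The overall error probability can be made so small that one fixing of the randomness works for all formulas.

The better of the two gives a circuit of size
$$2^{O((t+c+\min\{n,\log S\})\log k)}.$$
If item 2 fails, the exponent is $O(\log k+N/\log k)$. This is $o(N)$ because $N\ge\lfloor\log^2k\rfloor$, contradicting the hypothesis. ∎

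### 4.3 The unconditional bound

**Theorem 4.4.** *Let $\mu=1/(4k)$. Some $\mathcal P\subseteq\Delta_\mu$ is testable at any fixed distance $\alpha$ with $O_\alpha(\log k\log\log k)$ samples and pair queries, while every proof for it at distance $1/10$ has $\max\{n,c\}>k^{11/18}/\log k$. This holds even under the promise $\mathbf p\in\Delta_\mu$.*

A random string is *$d$-wise uniform* if any $d$ of its bits are independent and unbiased. A *$\rho$-correlated copy* of $w$ flips each bit independently with probability $(1-\rho)/2$. We rely on the following building block, proved in Section 4.4.

**Proposition 4.5.** *Let $(\mathbf p_z)_{z\in\{\pm1\}^K}$ be distributions such that each $\mathbf p_z(x)$ depends on at most one bit of $z$. Consider a protocol with $n\ge1$ samples and $c\ge1$ bits. Let $\sigma\in(0,1)$, and let $w$ be $d$-wise uniform, where*
$$d\ge C_2(n+c)\big(\log(n+c)/\sigma\big)^{3/2}$$
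*for a large absolute constant $C_2$. Suppose Merlin, knowing only $w$, makes Arthur accept with probability $a$ when the samples come from $\mathbf p_z$ and $z$ is a $(1-\sigma)$-correlated copy of $w$. Then, for uniform $z$, we have $\mathbb E_z\operatorname{val}(\mathbf p_z)\ge a-0.01$.*

*Proof of Theorem 4.4.* Set
$$n=c=\left\lfloor\frac{k^{11/18}}{\log k}\right\rfloor,\quad\ell=\left\lfloor\frac{k^2}{100n^2}\right\rfloor,\quad K=\lfloor k/2\rfloor-\ell,\quad b=2\lceil\log k\rceil,\quad d=\left\lfloor\frac{\ell}{32b}\right\rfloor.$$
The excerpt length in Lemma 4.2 is then $t\le\ell/32$.

**The property.** For each $i\in[K]$, draw $b$ independent uniform indices in $[\ell]$, and let $W(\pi)_i$ be the product of the corresponding bits of $\pi$. Call $J\in[\ell]^t$ *good* if every nonempty product of at most $d$ bits of $W(\pi)$ depends on some bit of $\pi$ outside $J$.

Fix $J$ and a set of $s\le d$ output bits. If their product depends only on bits in $J$, then at least half of their $sb$ draws land in $J$ or repeat an earlier draw. Given the past, each draw does so with probability at most $1/16$. The event thus has probability at most $2^{sb}16^{-sb/2}\le k^{-2s}$. By a union bound, $J$ is bad with probability at most $2/k$. Fix $W$ for which at most a $2/k$ fraction of the lists $J$ are bad.

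Let $\mathcal Y=\{(W(\pi),\pi):\pi\in\{\pm1\}^\ell\}$ and $\mathcal P=\mathcal P_{\mathcal Y}$. Checking a random output bit takes $b+1$ queries, so Lemma 4.1 gives the tester.

**Fixing the margin.** Suppose $\mathcal P$ has a proof with at most $n$ samples and $c$ bits. Average Lemma 4.2 over uniform $\pi$. Since $2/3-1/16-2/k\ge0.6$, we can fix a good $J$ and the bits of $\pi$ in $J$ so that
$$\mathbb E_w\operatorname{val}(\mathbf p[w/2,\nu])\ge0.6.$$
Here $\nu=\nu_\pi^J$ is now fixed, and $w=W(\pi)$ with the other bits of $\pi$ uniform. As $J$ is good, $w$ is $d$-wise uniform.

**Adding noise.** Let $\sigma=\sqrt k/(100n)$, $\rho=1-\sigma$, and $\mathbf p_z=\mathbf p[z/(2\rho),\nu]\in\Delta_\mu$. Fix $w$, and let $z,z'$ be independent $\rho$-correlated copies of it. The variables $\xi_i=z_i/(2\rho)-w_i/2$ are independent and centered, with $|\xi_i|\le2$ and $\mathbb E\xi_i^2\le\sigma$. Define $\xi'_i$ likewise from $z'$. Then
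$$1+\chi^2\big(\mathbb E_z\mathbf p_z^{\otimes n}\,\big\|\,\mathbf p[w/2,\nu]^{\otimes n}\big)=\mathbb E\Big(1+\frac{4(1-\kappa)}{3K}\sum_i\xi_i\xi_i'\Big)^n\le\exp\Big(\frac{16n^2\sigma^2}{9K}\Big)\le1.001.$$
We used $1+x\le e^x$, and then $e^x\le1+x+x^2$ for $|x|\le1$ in each coordinate, which applies because $n=o(K)$.

The two sample distributions are thus within distance $0.02$. Merlin's optimal strategy for $\mathbf p[w/2,\nu]$ therefore achieves $a\ge0.58$ in the experiment of Proposition 4.5. That proposition requires $d$ to be at least a quantity of order $k^{7/9}/\log k$, and we have $d=\Theta(k^{7/9}\log k)$. Hence $\mathbb E_z\operatorname{val}(\mathbf p_z)\ge0.57$ for uniform $z$.

However, with probability at least $1-2^\ell e^{-K/8}=1-o(1)$, a uniform $z$ differs from every $W(\pi)$ in at least $K/4$ positions. By (3), $\mathbf p_z$ is then more than $1/10$ from $\mathcal P$. Soundness gives $\mathbb E_z\operatorname{val}(\mathbf p_z)\le1/3+o(1)$, a contradiction. ∎

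### 4.4 The missing building block

Norms and unlabeled expectations now refer to the uniform measure on the cube. Let $\chi_S(z)=\prod_{i\in S}z_i$, and let $T_\rho$ be the operator that multiplies $\chi_S$ by $\rho^{|S|}$. For $\rho\in[0,1]$, it averages a function over a $\rho$-correlated copy of its input. Write $f_-=\max\{-f,0\}$.

**Lemma 4.6.** *Let $f$ be real with $|f|\le1$, let $\theta\in(0,1)$, and let $D\ge0$ be an integer. Some real polynomial $G$ of degree at most $D$ satisfies $\|T_{1-\theta}f-G\|_4\le\exp(-\theta^{3/2}D/2)$.*

*Proof.* Let $\Omega=\{\xi\in\mathbb C:|1-\xi^2|<2(1-|\xi|^2)\}$. For $b\in\mathbb C$ and a uniform sign $s$,
$$\mathbb E|1+sb|^4=1+4|b|^2+2\operatorname{Re}(b^2)+|b|^4.$$
Replacing $b$ by $\xi b$ with $\xi\in\Omega$ does not increase this expression. So $T_\xi$ is a contraction on the complex $L^4$ space of one bit. Applying it one coordinate at a time, it is also a contraction on the cube.

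The map $u=(1-\xi)/(1+\xi)$ sends $\Omega$ onto the sector $|\arg u|<\pi/3$. Hence $\phi(\xi)=(1-u^{3/2})/(1+u^{3/2})$ maps $\Omega$ conformally onto the unit disc, with $\phi(0)=0$.

Consider $T_\xi f$ in the quotient of $L^4$ by the polynomials of degree at most $D$. It is holomorphic in $\xi$, has norm at most one on $\Omega$, and vanishes to order at least $D+1$ at zero. The Schwarz lemma, applied to each linear functional of norm one, bounds its norm by $|\phi(\xi)|^{D+1}$.

At $\xi=1-\theta$ we have $\theta/2\le u<1$, so $0<\phi(\xi)\le e^{-2u^{3/2}}\le e^{-\theta^{3/2}/2}$. Take $G$ to be the real part of a best approximating polynomial. ∎

Call a real function $h$ *$D$-positive* if $\mathbb E[hg^2]\ge0$ for every real polynomial $g$ of degree at most $D$. The next lemma shows that noise makes such a function almost nonnegative.

**Lemma 4.7.** *Let $\beta\in(0,1]$, $\Gamma\ge2$, $\sigma\in(0,1)$, and $I=\lceil\log(\Gamma/\beta)\rceil$. Let $D\ge2\Gamma(I/\sigma)^{3/2}$ be an integer. If $h$ is $D$-positive and $\|h\|_2\le B$, then*
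$$\mathbb E\big[(T_{1-\sigma}h)_-\big]\le\beta\,\mathbb Eh+36Be^{-\Gamma/2}.$$

*Proof.* Write $1-\sigma=(1-\theta)^I$, so that $\theta\ge\sigma/I$. Let $T=T_{1-\theta}$, $h_i=T^ih$, $M=\mathbb Eh\in[0,B]$, and $\zeta=e^{-\Gamma}$. Each $h_i$ has mean $M$ and $\|h_i\|_2\le B$. It is also $D$-positive, because noise turns $g^2$ into an average of squares of polynomials of the same degree as $g$.

Let $F=T(\operatorname{sign}h_{i+1})$. Then $|F|\le1$ and $\|h_{i+1}\|_1=\mathbb E[h_iF]$. Lemma 4.6 gives $G$ of degree at most $D$ with $\|F-G\|_4\le\zeta$, and hence $\|F^2-G^2\|_2\le3\zeta$. By Cauchy–Schwarz for the positive semidefinite form $(g,g')\mapsto\mathbb E[h_igg']$,
$$\mathbb E[h_iG]^2\le M\,\mathbb E[h_iG^2]\le M\big(\|h_i\|_1+3B\zeta\big).$$

Put $X_i=\|h_i\|_1+3B\zeta$ and $M'=(\sqrt M+4\sqrt{B\zeta})^2$. Since $|\mathbb E[h_i(F-G)]|\le B\zeta\le X_i$, we get
$$X_{i+1}\le\sqrt{MX_i}+4B\zeta\le\sqrt{M'X_i}.$$
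Also $X_0\le4B$ and $M'\ge16B\zeta$, so $X_0/M'\le e^\Gamma$. Iterating,
$$\|h_I\|_1\le X_I\le M'e^{\Gamma/2^I}\le(1+2\beta)\big(M+24B\sqrt\zeta\big).$$
The claim follows from $\mathbb E[(h_I)_-]=(\|h_I\|_1-M)/2$. ∎

*Proof of Proposition 4.5.* Let $\rho=1-\sigma$, $\beta=1/(200(c+1))$, and $\Gamma=4(n+c)+20$. Take the least $D$ allowed by Lemma 4.7, and put $D'=n+2D$. For large $C_2$ we have $2D'\le d$.

View $r_\tau$, $a_\tau$, and $V_\tau$ as functions of $z$. The probability of any given tuple of $n$ samples depends on at most $n$ bits of $z$. So $r_\tau$ and $a_\tau$ are nonnegative combinations of indicators of subcubes that fix at most $n$ bits. In particular, they have degree at most $n$.

**A signed strategy.** We may assume that Merlin is deterministic given $w$. Let $s_\tau(w)\in\{0,1\}$ indicate that all of his bits along $\tau$ follow his strategy. Define
$$h_\tau=\sum_{|S|\le D'}\mathbb E_w[s_\tau(w)\chi_S(w)]\,\chi_S,\qquad H_\tau=T_\rho h_\tau.$$
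These characters are orthonormal under the law of $w$. Thus $H_\emptyset=1$, and Bessel's inequality gives $\|h_\tau\|_2\le1$. Moreover,
$$\mathbb E[h_\tau f]=\mathbb E_w[s_\tau(w)f(w)]\qquad\text{whenever }\deg f\le D'.\tag{4}$$
Taking $f=T_\rho r_\tau$ shows that $\mathbb E[H_\tau r_\tau]$ is the probability of reaching $\tau$ in the given experiment. The same reasoning applies to $a_\tau$. Therefore
$$\sum_\tau\mathbb E[H_\tau r_\tau]\le c+1,\qquad\sum_{\text{leaves }\tau}\mathbb E[H_\tau a_\tau]=a.\tag{5}$$

**Its negative part is small.** Consider a subcube $\{z_J=y\}$ with $|J|\le n$. The restriction of $H_\tau$ to it equals $T_\rho h'$, where $h'$ is the following function of the remaining bits:
$$h'(z')=\mathbb E_{x\in\{\pm1\}^J}\Big[h_\tau(x,z')\prod_{i\in J}(1+\rho x_iy_i)\Big].$$
The product is nonnegative and has degree at most $n$, so (4) shows that $h'$ is $D$-positive. Cauchy–Schwarz gives $\|h'\|_2\le2^{n/2}$.

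Apply Lemma 4.7 on each subcube, and take the nonnegative combination that forms $r_\tau$. As $r_\tau\le1$,
$$\mathbb E[(H_\tau)_-\,r_\tau]\le\beta\,\mathbb E[H_\tau r_\tau]+36\cdot2^{n/2}e^{-\Gamma/2}.$$
There are fewer than $2^{c+1}$ nodes, so (5) gives
$$\sum_\tau\mathbb E[(H_\tau)_-\,r_\tau]\le0.005+72e^{-10}\le0.01.\tag{6}$$

**Comparison with an optimal strategy.** If Arthur speaks at $\tau$, then $H_\tau=H_{\tau0}=H_{\tau1}$, and so $H_\tau V_\tau=\sum_bH_{\tau b}V_{\tau b}$. If Merlin speaks, then $H_\tau=H_{\tau0}+H_{\tau1}$ and $0\le V_\tau-V_{\tau b}\le r_\tau=r_{\tau b}$. In that case,
$$H_\tau V_\tau-\sum_bH_{\tau b}V_{\tau b}=\sum_bH_{\tau b}(V_\tau-V_{\tau b})\ge-\sum_b(H_{\tau b})_-\,r_{\tau b}.$$
Summing over all internal nodes, we obtain, for every $z$,
$$V_\emptyset\ge\sum_{\text{leaves }\tau}H_\tau a_\tau-\sum_\tau(H_\tau)_-\,r_\tau.$$
Taking expectations and using (5) and (6) gives $\mathbb E_z\operatorname{val}(\mathbf p_z)\ge a-0.01$. ∎
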